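# Hausdorff Dimension Limits Problem-Complexity Adaptation in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider model selection guarantees of the form $R_T\le \mathrm{comp}(\theta)\sqrt T+C(\theta)$ for stochastic linear bandits on the unit ball, where $C(\theta)$ is an arbitrary instance-dependent constant. Ghosh, Sankararaman and Ramchandran obtained such a guarantee, up to logarithms, with sparsity as the complexity. Minimax lower bounds do not say how far it can be improved, because their hard instances change with $T$.

We prove a lower bound for all complexity measures at once. For every algorithm, the parameters on which the regret is eventually at most $A\sqrt T$, in expectation or with positive probability, form a set of Hausdorff dimension at most
$$2+A/\sqrt2+O\big(A^{2/3}(1+|\ln A|)\big),$$
whatever the ambient dimension. Sparse vectors match this bound to first order as $A\to\infty$, so linear subspaces are asymptotically the easiest classes of their dimension.

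The additive $2$ is also necessary. The norm of $\theta$ is learned at no cost, and it can encode two dimensions of the direction of $\theta$. This effect determines what is possible below $\sqrt T$: in three or more dimensions and for $0<\alpha<1/2$, the largest Hausdorff dimension of a set on which one algorithm has regret $O(T^\alpha)$ is exactly $1/(1-\alpha)$.

## 1 Introduction

We study the limits of model selection in the stochastic linear bandit whose arms form the unit ball of $\mathbb R^d$. A model selection algorithm is given nested hypothesis classes and aims for regret that scales with the smallest class containing the unknown parameter $\theta$.

The algorithm `ALB-Dim` of Ghosh, Sankararaman and Ramchandran [GSR20] does this for sparsity. It runs without a horizon, and its stated high-probability regret is
$$\widetilde O(d^*\sqrt T)+\widetilde O(d^2/\gamma^{4.65}).$$
Here $d^*$ is the number of non-zero coordinates of $\theta$, and $\gamma$ is their smallest magnitude. The same paper proposes $\|\theta\|$ as a second measure of complexity, in a model with finitely many arms.

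Up to logarithms, this guarantee has the form
$$R_T\le \mathrm{comp}(\theta)\sqrt T+C(\theta)\qquad\text{for all }T.\tag{1}$$
How small can $\mathrm{comp}$ be? Could a better family of classes, perhaps curved or fractal, give low regret to far more parameters than sparsity does?

The usual lower bounds do not answer this. They produce a hard parameter for each horizon, and $C(\theta)$ can absorb the regret at that horizon. In fact, any finite set of parameters can be given polylogarithmic regret without changing the leading term elsewhere (Lemma 2). A limit on (1) must therefore bound the *size of the set* of parameters on which one algorithm does well. We prove such bounds and give examples that match them.

### 1.1 Our Contributions

**1. A Lower Bound for Every Complexity Measure -** For every algorithm, the parameters with regret coefficient at most $A$ have Hausdorff dimension at most $2+\psi(A)$, where $\psi(0)=0$ and $\psi(A)\sim A/\sqrt2$ as $A\to\infty$ (Theorem 1). We assume nothing about the shape of this set or about the algorithm's behaviour outside it. The leading term is attained by sparse vectors (Theorem 2).

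**2. The Exact Limit below $\sqrt T$ -** For $0<\alpha<1/2$, the largest dimension of a set with regret $O(T^\alpha)$ is $1/(1-\alpha)$ when $d\ge3$, and $1+\alpha$ when $d=2$ (Theorem 3). The extremal sets are fractal curves, on which the algorithm only estimates $\|\theta\|$.

**3. A Bound on Information in Terms of Regret -** Both results follow from one inequality, valid for every prior (Lemma 1). Apart from the norm, an algorithm with regret $A\sqrt T$ learns at most $(\psi(A)/4+o(1))\ln T$ nats about $\theta$.

**Motivating Example:** Suppose $\theta=r(\cos r,\sin r)$ for an unknown $r\in[1/2,1]$. There is a continuum of possible best arms and no gap between them. Yet any nearly optimal arm has mean reward close to $r$, and $r$ determines the best arm. A greedy learner therefore has regret $O(\ln T)$ on the whole curve (Lemma 3), although these parameters have full support. Theorem 3 says exactly how large such a class can be made.

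## 2 Related Work

Lower bounds of order $d\sqrt T$ go back to [DHK08, RT10]; see also [LS20, Chapter 24]. Local minimax bounds on ellipsoids are proved in [ZHC25], where the hard parameter again moves with $T$.

The closest bandit result is the Bayes risk bound $0.006\,d\sqrt T$ of [RT10] for a Gaussian prior on $\theta$. We borrow its decomposition of regret into exploration and estimation error. Bounds for smooth priors do not see sets of Lebesgue measure zero, and so cannot compare general low-dimensional classes.

For finitely many arms, pointwise lower bounds are logarithmic and assume that the algorithm is good on all instances [LS17]. For curved arm sets, [BGCG23] shows that $O(\sqrt T)$ regret at a parameter and its perturbations forces the expected design matrix to grow, and applies this to norm adaptation.

Model selection with uniform guarantees is studied in [FKL19, MZ21, ZN22], and unknown sparsity in [DWD23, JJC24]. The lower bounds of [MZ21, ZN22] compare worst cases over classes at a given horizon. They do not constrain (1).

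Our question is a bandit form of superefficiency. In regular estimation problems, superefficiency sets have measure zero [LC53], and in one dimension they are countable [Vov09]. Information-theoretic versions appear in [Ris84, BH98], and the link between coding and Hausdorff dimension in [Rya86]. We follow the coding approach of these works. The new difficulty is that the algorithm chooses its own experiment, so its information must be bounded through its regret.

For that step we use the gradient descent argument of [CLW96], started from the posterior mean in each round. It plays the role of the relation between information, estimation error and dimension in Gaussian channels [GSV05, WV11]. Other trade-offs between information and Bayesian regret appear in [SMWM25].

That greedy play can succeed when one scalar controls all rewards is known from [MRT09, ATS15]. Our examples apply this idea to classical fractal curves.

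## 3 Dimension as a Limit on Complexity

### 3.1 Problem Formulation

Let $d\ge2$. The arms are the vectors $x\in\mathbb R^d$ with $\|x\|\le1$, and the parameter lies in $\Theta=\{\theta:0<\|\theta\|\le1\}$. We write $r=\|\theta\|$ and $u=\theta/r$. Playing $x_t$ gives the reward $y_t=\langle x_t,\theta\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians.

An algorithm chooses $x_t$ as a Borel function of a random seed $\omega$ and $y_1,\dots,y_{t-1}$. Like `ALB-Dim`, it runs indefinitely. The regret is $R_T=\sum_{t\le T}g_t$, where
$$g_t=r-\langle x_t,\theta\rangle\ \ge\ \frac r2\|x_t-u\|^2,\tag{2}$$
with equality if $\|x_t\|=1$.

Define the weighted regret and the *regret coefficient* by
$$W_T=\sum_{t\le T}\frac{g_t}{\sqrt t},\qquad \Lambda=\liminf_{T\to\infty}\frac{2W_T}{\ln T}.$$
Summation by parts gives $W_T\le R_T/\sqrt T+\frac12\sum_{t<T}R_t\,t^{-3/2}$. Together with Fatou's lemma, this yields
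$$\Lambda\le\limsup_T\frac{R_T}{\sqrt T},\qquad \mathbb E_\theta\Lambda\le\limsup_T\frac{\mathbb E_\theta R_T}{\sqrt T}.\tag{3}$$

The *easy set* of the algorithm at level $A\ge0$ is
$$\mathcal E_A=\{\theta\in\Theta:\ \mathbb P_\theta(\Lambda\le A)>0\}.$$
By (3), it contains every $\theta$ with $R_T\le A\sqrt T+o(\sqrt T)$, whether in expectation or with positive probability.

We write $\dim_H$ for Euclidean Hausdorff dimension. We write $\dim_\rho$ for Hausdorff dimension in the metric
$$\rho(\theta,\theta')=|r-r'|^{1/2}+\|u-u'\|.$$
This metric counts the norm twice, because the norm is learned at rate $T^{-1/2}$ and the direction at rate $T^{-1/4}$. Since $\|\theta-\theta'\|\le\rho(\theta,\theta')$, we have $\dim_H\le\dim_\rho$.

### 3.2 Main Result

Set $\psi(0)=0$ and
$$\psi(A)=\frac A{\sqrt2}+A^{2/3}\big(17+6|\ln A|\big).$$
This function is continuous and strictly increasing. The constants in its second term are not optimized.

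The following lemma limits how precisely a low-regret algorithm can locate $\theta$. Given a prior $\nu$ on $\Theta$, let $\mathbb P$ be the joint law of $\theta$ and the interaction. Given $T$, put $\hat r=\lfloor r\sqrt T\rfloor/\sqrt T$, and let $N_T\le\sqrt T+1$ be the number of values that $\hat r$ takes with positive probability.

**Lemma 1.** *Fix an algorithm, a prior $\nu$ and $A>0$. Suppose that, along an unbounded sequence of horizons $T$, there are*

- *events $G_T$, determined by $(\theta,\omega,y_{1:T})$, with $\ln(1/\mathbb P(G_T))=o(\ln T)$;*
- *sets $B_T\subseteq\Theta$, depending measurably on $(\hat r,\omega,y_{1:T})$, with $\nu(B_T)\le p_T$ for all values of these arguments.*

*Suppose also that $W_T\le\frac A2\ln T$ and $\theta\in B_T$ on $G_T$. Then, along this sequence,*
$$\ln\frac1{p_T}\le\ln N_T+\Big(\frac{\psi(A)}4+o(1)\Big)\ln T.$$

**Theorem 1.** *For every $d\ge 2$, every algorithm and every $A\ge0$,*
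$$\dim_H\mathcal E_A\le\dim_\rho\mathcal E_A\le2+\psi(A).$$
*Moreover, $\mathcal E_A$ meets each sphere $\{\|\theta\|=r\}$ in a set of Hausdorff dimension at most $\psi(A)$.*

Two corollaries translate this into statements about model selection.

**Corollary 1.** *Suppose that an algorithm satisfies (1) at each $\theta\in\Theta$, either in expectation or on an event of positive probability. Then for all $A\ge 0$,*
$$\dim_H\{\theta:\mathrm{comp}(\theta)\le A\}\le2+\psi(A).$$
*If $\mathrm{comp}(\theta)$ depends only on $\|\theta\|$, then $\mathrm{comp}(\theta)\ge\psi^{-1}(d-1)$ for all $\theta$.*

**Corollary 2.** *Fix an algorithm and a support of size $d^*\ge2$. For Lebesgue-almost every $\theta\in\Theta$ with this support, almost surely,*
$$\Lambda\ge\psi^{-1}(d^*-1)=\sqrt2\,d^*-O\big((d^*)^{2/3}\ln d^*\big).$$

**Remark 1.** Theorem 1 says more than that the exceptions have measure zero. For example, the parameters with regret eventually at most $d^*\sqrt T$ have dimension at most $(1/\sqrt2+o(1))d^*$. Their codimension within a support of size $d^*$ thus grows linearly in $d^*$.

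### 3.3 A Matching Algorithm

We first record a version of the selection device of [GSR20], with a sparser schedule and arbitrary closed classes.

**Lemma 2.** *Let $\Theta_1,\dots,\Theta_M$ be closed subsets of $\mathbb R^d$ with $\Theta_M=\mathbb R^d$, and let $\pi_1,\dots,\pi_M$ be algorithms. There is an algorithm such that, for every $\theta\in\Theta$,*
$$\mathbb E_\theta R_T\le\mathbb E_\theta R_T(\pi_{i^*})+O(\ln^3T),\qquad i^*=\min\{i:\theta\in\Theta_i\}.$$
*The implied constant may depend on $\theta$, $d$ and the classes.*

On a known support of size $s$, we use the phased exploration and greedy exploitation scheme of [RT10]. We modify it to explore at small angles and to tune the phase length by the estimated norm.

> **Algorithm 1: Phased play in $\mathbb R^s$**
>
> Let $\hat\theta_0$ be a unit vector. For phases $n=1,2,\dots$:
>
> 1. Put $v_1=\hat\theta_{n-1}/\|\hat\theta_{n-1}\|$ and extend it to an orthonormal basis $v_1,\dots,v_s$. Put $k_n=\lceil\sqrt n\rceil$ and $\phi_n=\arcsin(1/\sqrt{2k_n})$.
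> 2. Play $v_1$ once and call the reward $Y_{n,1}$.
> 3. For $i=2,\dots,s$, play each of the arms $v_1\cos\phi_n\pm v_i\sin\phi_n$ exactly $k_n$ times. From the two average rewards $\bar y_\pm$, form $Y_{n,i}=(\bar y_+-\bar y_-)/(2\sin\phi_n)$.
> 4. Play $v_1$ a further $\ell_n=\lceil n\min(1,\|\hat\theta_{n-1}\|^2)\rceil$ times.
> 5. Put $Y_n=\sum_iY_{n,i}v_i$ and $\hat\theta_n=(Y_1+\dots+Y_n)/n$.

**Theorem 2.** *There is an algorithm such that, for every $\theta\in\Theta$ with $d^*$ non-zero coordinates,*
$$\limsup_T\ \mathbb E_\theta R_T/\sqrt T\le\sqrt2\,(d^*-1).$$
*If $d>A/\sqrt2$, its easy set has $\dim_H\mathcal E_A\ge1+\lfloor A/\sqrt2\rfloor$ and $\dim_\rho\mathcal E_A\ge2+\lfloor A/\sqrt2\rfloor$.*

**Discussion -** On any class of Hausdorff dimension $k$, every algorithm has some parameter with regret coefficient at least $(\sqrt2-o(1))k$, as $k\to\infty$. On a $k$-dimensional subspace, $\sqrt2(k-1)$ suffices. Thus the logarithms in the leading term of `ALB-Dim` can be removed in expectation. After that, no other choice of hypothesis classes can increase the dimension covered at a given regret by a constant factor.

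## 4 Norm as a Source of Information

### 4.1 Norm Refinement Algorithm

Let $U$ map $[1/2,1]$ to the unit sphere, and consider the class
$$\Gamma_U=\{rU(r):1/2\le r\le1\}.$$
On this class the norm determines the best arm. Like `ALB-Norm` in [GSR20], the next algorithm refines an estimate of the norm over doubling phases. It needs no exploration.

> **Algorithm 2: Norm refinement**
>
> Put $\tilde r_0=1$. For phases $i=0,1,\dots$:
>
> 1. Play $U(\tilde r_i)$ for $2^i$ rounds.
> 2. Let $\tilde r_{i+1}$ be the average reward of this phase, clipped to $[1/2,1]$.

**Lemma 3.** *Suppose $\|U(r)-U(r')\|\le H|r-r'|^\beta$ for all $r,r'$, where $H\le1$ and $1/2\le\beta\le1$. Then for every $\theta\in\Gamma_U$, Algorithm 2 satisfies*
$$\mathbb E_\theta R_T\le13H^2\sum_{i\ge 0:\,2^i\le T}2^{i(1-\beta)}.$$

### 4.2 Main Result

Let $\mathcal S_\alpha$ be the set of $\theta\in\Theta$ at which $R_T=O(T^\alpha)$, either in expectation or with positive probability. The implied constant may depend on $\theta$. Put
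$$D(\alpha)=\begin{cases}1/(1-\alpha),&d\ge3,\\ 1+\alpha,&d=2.\end{cases}$$

**Theorem 3.** *Let $0<\alpha<1/2$.*

*(a) Every algorithm has $\dim_H\mathcal S_\alpha\le D(\alpha)$.*

*(b) Some algorithm has $\mathbb E_\theta R_T=O(T^\alpha)$ on a compact set of Hausdorff dimension $D(\alpha)$, and also satisfies the regret bound of Theorem 2 at every $\theta\in\Theta$.*

*(c) If $d\ge3$, then for every $A>0$ some algorithm has $\dim_H\mathcal E_A\ge2$.*

**Discussion -** For $d\ge3$, the attainable dimension increases from $1$ to $2$ as $\alpha$ goes from $0$ to $1/2$. At $\alpha=1/2$ it becomes unbounded in $d$, and is governed by the coefficient of $\sqrt T$.

Part (c) shows that the additive $2$ in Theorem 1 cannot be reduced, even for Euclidean dimension. It is due entirely to the norm: on any one sphere, regret $o(\sqrt T)$ is possible only on a set of dimension zero.

## 5 Conclusion

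Allowing an instance-dependent additive constant lets an algorithm favour any finitely many parameters, but Hausdorff dimension limits how large the favoured set can be. We determined this limit exactly for the rates $T^\alpha$ with $0<\alpha<1/2$, and to first order for the rates $A\sqrt T$.

We have not determined the second-order term in $\psi$, and we do not claim that small dimension is sufficient for a small regret coefficient. Our results concern the continuum-armed setting of [GSR20], and not its two finite-armed settings.

## References

- [ATS15] O. Atan, C. Tekin, M. van der Schaar. Global multi-armed bandits with Hölder continuity. AISTATS, 2015.
- [BGCG23] D. Banerjee, A. Ghosh, S. Ray Chowdhury, A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. AISTATS, 2023.
- [BH98] A. Barron, N. Hengartner. Information theory and superefficiency. Ann. Statist., 1998.
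- [BU37] A. Besicovitch, H. Ursell. Sets of fractional dimensions (V): On dimensional numbers of some continuous curves. J. London Math. Soc., 1937.
- [CLW96] N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
- [DHK08] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- [DWD23] Y. Dai, R. Wang, S. Du. Variance-aware sparse linear bandits. ICLR, 2023.
- [FKL19] D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
- [GSR20] A. Ghosh, A. Sankararaman, K. Ramchandran. Problem-complexity adaptive model selection for stochastic linear bandits. arXiv:2006.02612, 2020.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
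- [How95] J. Howroyd. On dimension and on the existence of sets of finite positive Hausdorff measure. Proc. London Math. Soc., 1995.
- [Hut81] J. Hutchinson. Fractals and self-similarity. Indiana Univ. Math. J., 1981.
- [JJC24] T. Jin, K. Jang, N. Cesa-Bianchi. Sparsity-agnostic linear bandits with adaptive adversaries. arXiv:2406.01192, 2024.
- [LC53] L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. Univ. California Publ. Statist., 1953.
- [LS17] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
- [LS20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- [MRT09] A. Mersereau, P. Rusmevichientong, J. Tsitsiklis. A structured multiarmed bandit problem and the greedy policy. IEEE Trans. Automat. Control, 2009.
- [MZ21] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
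- [Ris84] J. Rissanen. Universal coding, information, prediction, and estimation. IEEE Trans. Inf. Theory, 1984.
- [RT10] P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. Math. Oper. Res., 2010.
- [Rya86] B. Ryabko. Noiseless coding of combinatorial sources, Hausdorff dimension, and Kolmogorov complexity. Probl. Inf. Transm., 1986.
- [Sag94] H. Sagan. *Space-Filling Curves*. Springer, 1994.
- [SMWM25] I. Shufaro, N. Merlis, N. Weinberger, S. Mannor. On bits and bandits: Quantifying the regret-information trade-off. ICLR, 2025.
- [Vov09] V. Vovk. Superefficiency from the vantage point of computability. Statist. Sci., 2009.
- [WV11] Y. Wu, S. Verdú. MMSE dimension. IEEE Trans. Inf. Theory, 2011.
- [ZHC25] R. Zhang, H. Hadiji, R. Combes. Linear bandits on ellipsoids: Minimax optimal algorithms. arXiv:2502.17175, 2025.
- [ZN22] Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.

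## Appendix

## A Proofs of the Lower Bounds

We deduce the dimension bounds from Lemma 1, and then prove the lemma. We use the following form of Frostman's lemma.

**Frostman's lemma [How95].** *Let $E$ be a Borel subset of a compact metric space, with Hausdorff dimension greater than $k>0$. Then there are a Borel probability measure $\nu$ with $\nu(E)=1$ and a constant $C$ such that $\nu(B)\le C\operatorname{diam}(B)^k$ for every Borel set $B$.*

For $r_0>0$, the set $\{\theta\in\Theta:r\ge r_0\}$ is compact under both of our metrics, and they induce the same topology on it.

Let $\bar x_T=\frac1T\sum_{t\le T}x_t$. By (2) and convexity,
$$\frac r2\|\bar x_T-u\|^2\le\frac{R_T}T\le\frac{W_T}{\sqrt T}.\tag{4}$$
We will apply Lemma 1 with sets of the form
$$B_T(\lambda)=\{\theta'\in\Theta:\ 0\le r'-\hat r\le T^{-1/2},\ \|u'-\bar x_T\|\le\lambda\}.$$

### A.1 Proof of Theorem 1 and its Corollaries

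The set $\mathcal E_A$ is Borel, because $\Lambda$ is a Borel function of $\theta$, the seed and the noise.

Suppose that $\dim_\rho\mathcal E_A>2+\psi(A)$. By continuity of $\psi$ and countable stability of dimension, there are $A'>A$, $r_0>0$ and $k$ such that
$$2+\psi(A')<k<\dim_\rho\big(\mathcal E_A\cap\{r\ge r_0\}\big).$$
Let $\nu$ be a Frostman measure of exponent $k$ on this set, for the metric $\rho$. Then $\mathbb P(\Lambda\le A)>0$.

Put $G_T=\{W_T\le\frac{A'}2\ln T\}$. Rounding $T$ down to a power of two cannot increase $W_T$, and changes $\ln T$ by at most $\ln2$. So on $\{\Lambda\le A\}$, infinitely many of the events $G_{2^n}$ occur.

By the Borel–Cantelli lemma, $\sum_n\mathbb P(G_{2^n})=\infty$. Hence $\mathbb P(G_{2^n})\ge n^{-2}$ for infinitely many $n$. Along these horizons, $\ln(1/\mathbb P(G_T))=o(\ln T)$.

By (4), on $G_T$ we have $\theta\in B_T(\lambda)$ with $\lambda=T^{-1/4}\sqrt{A'\ln T/r_0}$. This set has $\rho$-diameter at most $T^{-1/4}+2\lambda$, so we may take $p_T=T^{-k/4+o(1)}$. Lemma 1 gives
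$$\frac k4\le\frac12+\frac{\psi(A')}4,$$
which contradicts the choice of $k$.

On a sphere, $\rho$ is a multiple of the Euclidean metric and $N_T=1$. The same argument then applies without the term $\frac12$, and gives the second assertion. ∎

For Corollary 1, (3) shows that $\{\mathrm{comp}\le A\}\subseteq\mathcal E_A$. If this set contains a sphere, then $d-1\le\psi(A)$.

For Corollary 2, work in the coordinate subspace of dimension $d^*$. By polar coordinates, a subset of $\rho$-diameter $\varepsilon$ has Lebesgue measure $O(\varepsilon^{d^*+1})$. Therefore
$$\text{every subset of positive Lebesgue measure has }\dim_\rho\ge d^*+1.\tag{5}$$
So $\mathcal E_A$ is null in this subspace whenever $\psi(A)<d^*-1$. Take the union over rational such $A$. ∎

### A.2 Proof of Theorem 3(a)

For an integer $K\ge1$, let $G_T=\{W_T\le K,\ R_T\le KT^\alpha\}$. Let $F_K$ be the Borel set of $\theta\in\Theta$ with $r\ge1/K$ and $\mathbb P_\theta(G_T)\ge1/K$ for all $T$.

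Since $\alpha<1/2$, regret $O(T^\alpha)$ makes $W_T$ bounded. Using Markov's inequality when the regret bound holds in expectation, we get $\mathcal S_\alpha\subseteq\bigcup_KF_K$. It suffices to bound $\dim_HF_K$.

Let $0<k<\dim_HF_K$, and let $\nu$ be a Euclidean Frostman measure of exponent $k$ on $F_K$. Then $\mathbb P(G_T)\ge1/K$. By (4), on $G_T$ we have
$$\theta\in B_T:=B_T\big(\sqrt2K\,T^{-(1-\alpha)/2}\big).$$
For any $A>0$, Lemma 1 applies once $K\le\frac A2\ln T$. Letting $A\downarrow0$ shows that any valid choice of $p_T$ satisfies
$$\limsup_T\frac{\ln(1/p_T)}{\ln T}\le\frac12.$$

The set $B_T$ has Euclidean diameter $O(T^{-(1-\alpha)/2})$. We may take $p_T=O(T^{-k(1-\alpha)/2})$, which gives $k\le1/(1-\alpha)$.

If $d=2$, then $B_T$ is covered by $O(T^{\alpha/2})$ sets of diameter $O(T^{-1/2})$. We may take $p_T=O(T^{(\alpha-k)/2})$, which gives $k\le1+\alpha$. ∎

### A.3 Proof of Lemma 1

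We build a predictor of the rewards that uses a few integer hints about $\theta$. The cost of the hints and the prediction error together bound the information in the rewards.

Write $L=\ln T$, $\mathbb Q=\mathbb P(\cdot\mid G_T)$ and $\kappa=\ln(1/\mathbb P(G_T))=o(L)$. In this proof $\mathbb E$ denotes expectation under $\mathbb Q$, and implied constants depend only on $A$. Set
$$\delta=\min(1,A^{-2/3}),\qquad b=\min(1,A^{1/3}).$$

**Step 1: The noise after conditioning.** If $\mathbb E_{\mathbb P}e^\Phi\le1$, then Jensen's inequality gives $\mathbb E\Phi\le\ln\mathbb Ee^\Phi\le\kappa$.

Let $\zeta_t$ and $w_t$ be bounded functions of $(\theta,\omega,y_{1:t-1})$, with $0\le w_t\le1$. Take $\Phi=\sum_t(\lambda\zeta_t\eta_t-\lambda^2\zeta_t^2/2)$ and optimize over $\lambda\in\mathbb R$. This gives
$$\Big|\mathbb E\sum_t\zeta_t\eta_t\Big|\le\Big(2\kappa\,\mathbb E\sum_t\zeta_t^2\Big)^{1/2}.\tag{6}$$

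For $0<\lambda<1/2$ and $0\le w\le1$, a standard Gaussian $\eta$ has
$$\mathbb E_{\mathbb P}\,e^{\lambda w\eta^2}=(1-2\lambda w)^{-1/2}\le e^{\lambda w/(1-2\lambda)}.$$
Taking $\Phi=\lambda\sum_tw_t\big(\eta_t^2-\frac1{1-2\lambda}\big)$ therefore gives
$$\mathbb E\sum_tw_t\eta_t^2\le\frac1{1-2\lambda}\,\mathbb E\sum_tw_t+\frac\kappa\lambda.\tag{7}$$

**Step 2: Blocks and hints.** Let $\tau_j=(1+\delta)^j$. For $j\ge0$, block $j$ consists of the rounds $t\le T$ with $\tau_j<t\le\tau_{j+1}$. We ignore empty blocks. The blocks partition $\{2,\dots,T\}$. Since $\ln(1+\delta)\ge2\delta/3$, there are at most $\frac{3L}{2\delta}+1$ of them.

We define a filtration $\mathcal F_t$ and the means $m_t=\mathbb E[u\mid\mathcal F_t]$ recursively, for $1\le t\le T+1$. Start with $\mathcal F_1=\sigma(\omega,\hat r)$. To obtain $\mathcal F_t$ from $\mathcal F_{t-1}$, adjoin $y_{t-1}$. If $t$ is the first round of block $j$, also adjoin the hint $Z_j=\lfloor q_j/h_j\rfloor$, where
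$$a_j=m_{t-1}=m_{\lfloor\tau_j\rfloor},\qquad q_j=\frac{\hat r}2\|a_j-u\|^2,\qquad h_j=\frac b{\sqrt{\tau_{j+1}}}.$$

Choose each $m_t$ as an everywhere-defined Borel function of the variables generating $\mathcal F_t$, with values in the unit ball. Then $m_t$ is also a function of $(\theta,\omega,y_{1:t-1})$, as Step 1 requires. The arm $x_t$ is $\mathcal F_t$-measurable.

Define the estimation error, the exploration and their weighted sums by
$$V_t=\tfrac12\mathbb E\,\hat r\|u-m_t\|^2,\qquad X_t=\tfrac12\mathbb E\,\hat r\|x_t-m_t\|^2,$$
$$\bar V=\sum_{t\le T}\frac{V_t}{\sqrt t},\qquad\bar X=\sum_{t\le T}\frac{X_t}{\sqrt t}.$$
By (2), $\hat r\le r$ and orthogonality, $\mathbb Eg_t\ge V_t+X_t$. Hence
$$\bar V+\bar X\le AL/2.\tag{8}$$

Orthogonality also gives $\frac12\mathbb E\,\hat r\|m_t-m_s\|^2=V_s-V_t$ for $s\le t$. In particular $V_t$ is non-increasing, and $V_1\le1/2$. Summation by parts yields
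$$\sum_{t=2}^{T+1}\sqrt t\,(V_{t-1}-V_t)\le\sqrt2V_1+\sum_{t=2}^TV_t\big(\sqrt{t+1}-\sqrt t\big)\le1+\frac{\bar V}2.\tag{9}$$

Let $j(t)$ be the block of round $t$. A block contains at most $\delta s+1$ rounds from its round $s$ onward. So, by (9),
$$\sum_{t=2}^T\frac{\mathbb E\,\hat r\|m_t-a_{j(t)}\|^2}{2\sqrt t}
=\sum_{s=2}^T(V_{s-1}-V_s)\sum_{\substack{t\ge s\\ j(t)=j(s)}}\frac1{\sqrt t}
\le\sum_{s=2}^T(V_{s-1}-V_s)(\delta\sqrt s+1)\le\frac{\delta\bar V}2+2.$$

Put $\xi_t=x_t-a_{j(t)}$ and $\Xi=\sum_{t=2}^T\mathbb E\,\hat r\|\xi_t\|^2/(2\sqrt t)$. We have
$$\|\xi_t\|^2\le(1+\sqrt\delta)\|x_t-m_t\|^2+(1+1/\sqrt\delta)\|m_t-a_{j(t)}\|^2.$$
Since $(\delta+\sqrt\delta)/2\le\sqrt\delta$, it follows that $\Xi\le(1+\sqrt\delta)\bar X+\sqrt\delta\,\bar V+O(1)$. With (8), this gives
$$\bar V+\Xi\le(1+\sqrt\delta)\frac{AL}2+O(1).\tag{10}$$

**Step 3: The prediction error.** Put $\hat y_1=0$. For $t$ in block $j$, define the $\mathcal F_t$-measurable prediction
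$$\hat y_t=\frac{\hat r}2(1+\|a_j\|^2)-h_jZ_j+\hat r\langle\xi_t,m_t\rangle.$$
Let $\Delta_t=\langle x_t,\theta\rangle-\hat y_t$. Since $\hat r\langle a_j,u\rangle=\frac{\hat r}2(1+\|a_j\|^2)-q_j$, for $t\ge2$ we have $\Delta_t=z_t+\varepsilon_t$, where
$$z_t=\hat r\langle\xi_t,u-m_t\rangle,\qquad\varepsilon_t=(r-\hat r)\langle x_t,u\rangle-(q_j-h_jZ_j).$$
Here $|z_t|\le4$ and $|\varepsilon_t|\le T^{-1/2}+b/\sqrt t$. Thus $|\Delta_t|\le6$ and $\sum_t\varepsilon_t^2\le b^2L+O(1)$.

We now bound $\Sigma=\sum_{t=2}^T\mathbb E\Delta_t^2$. The vector
$$m_t+\frac{y_t-\hat y_t}{\sqrt{2t}}\,\xi_t$$
is $\mathcal F_{t+1}$-measurable. Its $\hat r$-weighted squared error in estimating $u$ is therefore at least that of $m_{t+1}$. Expanding the square and multiplying by $\sqrt{2t}$ gives
$$\mathbb E\,z_t(\Delta_t+\eta_t)\le\sqrt{2t}\,(V_t-V_{t+1})+\mathbb E\,w_t(\Delta_t+\eta_t)^2,\qquad w_t=\frac{\hat r\|\xi_t\|^2}{2\sqrt{2t}}.\tag{11}$$
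For $t\ge2$ we have $w_t\le\sqrt{2/t}\le1$, and $\sum_{t=2}^T\mathbb Ew_t=\Xi/\sqrt2=O(L)$.

Sum (11) over $2\le t\le T$, and bound the terms as follows.

- By Cauchy–Schwarz, $\sum\mathbb Ez_t\Delta_t\ge\Sigma-\sqrt{(b^2L+O(1))\Sigma}$.
- By (6), both $\sum\mathbb Ez_t\eta_t$ and $\sum\mathbb Ew_t\Delta_t\eta_t$ are $O(\sqrt{\kappa(L+\Sigma)})=o(L+\Sigma)$.
- By (9), $\sum\sqrt{2t}\,(V_t-V_{t+1})\le\bar V/\sqrt2+\sqrt2$.
- Splitting the sum at $t=L$ gives $\sum\mathbb Ew_t\Delta_t^2\le O(\sqrt L)+\sqrt{2/L}\,\Sigma$.
- By (7), with $\lambda\to0$ slowly enough, $\sum\mathbb Ew_t\eta_t^2\le\Xi/\sqrt2+o(L)$.

Put $c_A=(1+\sqrt\delta)A/(2\sqrt2)$. Together with (10), these bounds give
$$\Sigma\le b\sqrt{L\Sigma}+c_AL+o(L+\Sigma).$$
It follows that $\Sigma=O(L)$. Solving the quadratic inequality in $\sqrt{\Sigma/L}$ then gives
$$\Sigma\le(b+\sqrt{c_A})^2L+o(L).\tag{12}$$

**Step 4: The cost of the hints.** We have $\mathbb EZ_j\le V_{\lfloor\tau_j\rfloor}\sqrt{\tau_{j+1}}/b$. For $j\ge1$, monotonicity of $V_t$ gives
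$$\int_{\tau_{j-1}}^{\tau_j}\frac{V_{\lfloor s\rfloor}}{\sqrt s}\,ds\ \ge\ V_{\lfloor\tau_j\rfloor}\frac{\delta\sqrt{\tau_{j+1}}}{(1+\delta)^{3/2}}\ \ge\ \frac{\delta b}3\,\mathbb EZ_j.$$
These integrals sum to at most $\bar V\le AL/2$. Writing $\mu=A/b$, we get
$$\sum_j\mathbb EZ_j\le\frac{3L}{2\delta}\,\mu+O(1).$$

Let $\mathrm{geo}(n)=\mu^n/(1+\mu)^{n+1}$ be the geometric distribution on $n\ge0$, and put
$$\mathrm{Ent}(\mu)=\ln(1+\mu)+\mu\ln(1+1/\mu).$$
Since $-\ln\mathrm{geo}(n)=\ln(1+\mu)+n\ln(1+1/\mu)$, the bound on the number of blocks gives
$$\sum_j\mathbb E\ln\frac1{\mathrm{geo}(Z_j)}\le\frac{3L}{2\delta}\,\mathrm{Ent}(\mu)+O(1).\tag{13}$$

**Step 5: Change of measure.** Define a law $\mathbb M$ on tuples $(\theta,\omega,\hat r,(Z_j),y_{1:T})$ as follows. Draw $\theta\sim\nu$. Independently of $\theta$, draw the seed, draw $\hat r$ uniformly from its $N_T$ values, and generate $Z_j\sim\mathrm{geo}$ and $y_t\sim\mathcal N(\hat y_t,1)$ in time order.

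Under $\mathbb M$, the set $B_T$ is independent of $\theta$, so $\mathbb M(\theta\in B_T)\le p_T$. On the other hand, $\mathbb Q(\theta\in B_T)=1$. The data processing inequality gives
$$\ln(1/p_T)\le\mathrm{KL}(\mathbb Q\|\mathbb M).$$

Under $\mathbb Q$, the value $\hat r$ and each hint are determined by $\theta$ and the preceding variables. Hence, $\mathbb Q$-almost surely,
$$\ln\frac{d\mathbb Q}{d\mathbb M}=\kappa+\ln N_T+\sum_j\ln\frac1{\mathrm{geo}(Z_j)}+\sum_{t=1}^T\Big(\frac{\Delta_t^2}2+\Delta_t\eta_t\Big).$$
Take expectations and apply (6), (12), (13) and $|\Delta_1|\le1$. We obtain
$$\ln\frac1{p_T}\le\ln N_T+\frac L4\Big[\frac6\delta\,\mathrm{Ent}(\mu)+2(b+\sqrt{c_A})^2\Big]+o(L).$$

It remains to bound the bracket by $\psi(A)$. Each of $\sqrt\delta A$, $b^2$ and $b\sqrt A$ is at most $A^{2/3}$, and $c_A\le A/\sqrt2$. Therefore
$$2(b+\sqrt{c_A})^2\le A/\sqrt2+6.1\,A^{2/3}.$$
If $A\ge1$, then $\mu=A$ and $\mathrm{Ent}(\mu)\le1+\ln(2A)$. If $A\le1$, then $\mu=A^{2/3}$ and $\mathrm{Ent}(\mu)\le\mu(1+\ln(2/\mu))$. In both cases
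$$\frac6\delta\,\mathrm{Ent}(\mu)\le A^{2/3}\big(10.2+6|\ln A|\big).$$
Adding the two bounds completes the proof. ∎

## B Proofs for the Matching Examples

### B.1 Proof of Theorem 2

First run Algorithm 1 with $\theta\in\mathbb R^s$. Implied constants may depend on $r$ and $s$.

Given the past, the $Y_{n,i}$ are independent $\mathcal N(\langle v_i,\theta\rangle,1)$ variables. So the $Y_n$ are i.i.d. $\mathcal N(\theta,I_s)$. For $n\ge2$, the error $w=\hat\theta_{n-1}-\theta$ thus has law $\mathcal N(0,I_s/(n-1))$.

Let $g=r-\langle v_1,\theta\rangle$ be the gap of the greedy arm in phase $n$, and let $w_\perp$ be the component of $w$ orthogonal to $\theta$. Then
$$g\le\frac{\|w_\perp\|^2}{2r}+O(\|w\|^3).$$
This follows from Taylor expansion when $\|w\|\le r/2$, and from $g\le2$ otherwise. Also $\ell_n\le n(r^2+2\|w\|)+1$. Hence
$$\mathbb E_\theta\, g=O(1/n),\qquad\mathbb E_\theta\,\ell_ng\le\frac{r(s-1)}2+O(n^{-1/2}).$$

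For each $i\ge2$, the regret of step 3 is
$$2k_n\big(r-(r-g)\cos\phi_n\big)\le\frac r{1+\cos\phi_n}+2k_ng.$$
Its expectation is at most $r/2+O(n^{-1/2})$. So phase $n$ has expected regret at most $r(s-1)+O(n^{-1/2})$.

Fix $0<\varepsilon<1$, and let $N=\lceil\sqrt{2T}/((1-\varepsilon)r)\rceil$. Outside an event of probability $e^{-\Omega(N)}$, we have $\|\hat\theta_{n-1}\|^2\ge(1-\varepsilon)r^2$ for all $\varepsilon N\le n\le N$. In that case, for large $T$, the first $N$ phases last at least
$$(1-\varepsilon)r^2\sum_{\varepsilon N\le n\le N}n=(1+\varepsilon+o(1))T\ge T$$
rounds. Therefore $\mathbb E_\theta R_T\le Nr(s-1)+o(\sqrt T)$. Letting $\varepsilon\downarrow0$ gives the coefficient $\sqrt2(s-1)$.

Now apply Lemma 2 to the non-zero coordinate subspaces, listed by increasing dimension, with Algorithm 1 on each. The first subspace containing $\theta$ is the one given by its support. This proves the regret bound.

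By (3), $\mathcal E_A$ contains every $\theta\in\Theta$ with $d^*\le1+\lfloor A/\sqrt2\rfloor$. This gives the bound on $\dim_H$, and (5) gives the bound on $\dim_\rho$. ∎

### B.2 Proof of Theorem 3(b) and (c)

We use three classical constructions of Hölder maps $f$ on an interval, which we take to be $[1/2,1]$.

1. For $1/2<\beta<1$, there is a $\beta$-Hölder map into $\mathbb R^2$ whose image has Hausdorff dimension $1/\beta$. It is the natural parametrization of the Koch curve with four similarities of ratio $4^{-\beta}$ [Hut81].
2. Hilbert's curve is $1/2$-Hölder and fills a square [Sag94].
3. For $0<\beta<1$, there is a real $\beta$-Hölder function whose graph has Hausdorff dimension $2-\beta$ [BU37].

Regard $f$ as a map into $\mathbb R^{d-1}$. Multiplying it by a constant, we may assume that its Hölder constant is at most any chosen $H\in(0,1]$. Define
$$U(r)=\frac{(1,f(r))}{\|(1,f(r))\|}.$$
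Projection onto the unit ball is $1$-Lipschitz, so $U$ satisfies the same Hölder bound.

The compact set $\Gamma_U$ is the image of the graph of $f$ under $(r,z)\mapsto r(1,z)/\|(1,z)\|$. This map is a diffeomorphism onto an open half-space. So $\Gamma_U$ has the dimension of the graph of $f$, which is at least the dimension of the image of $f$.

For (b), take $\beta=1-\alpha$. Use construction 1 if $d\ge3$, and construction 3 if $d=2$. Then $\dim_H\Gamma_U\ge D(\alpha)$, and Lemma 3 gives regret $O(T^\alpha)$ on $\Gamma_U$. By (a), the dimension equals $D(\alpha)$. Finally, apply Lemma 2 with $\Gamma_U$ and Algorithm 2 listed first, followed by the coordinate subspaces as in B.1.

For (c), use construction 2. Then $\dim_H\Gamma_U\ge2$, and Lemma 3 gives $\mathbb E_\theta R_T\le45H^2\sqrt T$ on $\Gamma_U$. Choose $H$ with $45H^2\le A$. ∎

### B.3 Proof of Lemma 2

The algorithm proceeds in stages $m=1,2,\dots$. Stage $m$ has three steps.

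1. Play each standard basis vector once. Averaging all such pulls so far gives an estimate $\tilde\theta_m\sim\mathcal N(\theta,I_d/m)$.
2. Select the least $i$ with $\operatorname{dist}(\tilde\theta_m,\Theta_i)\le m^{-1/4}$.
3. Run $\pi_i$ for $\lceil\exp(m^{1/3})\rceil$ further rounds. Each $\pi_i$ resumes where it stopped and sees only its own rewards.

Because the classes are closed, $2m^{-1/4}<\operatorname{dist}(\theta,\Theta_i)$ for all $i<i^*$ once $m$ is large. For such $m$, the selection is $i^*$ unless $\|\tilde\theta_m-\theta\|>m^{-1/4}$. This has probability at most $2d\exp(-\sqrt m/(2d))$. Multiplying by the stage lengths and summing shows that the expected number of rounds given to the other algorithms is finite.

At most $1+\ln^3T$ stages begin by time $T$, so the basis pulls cost $O(\ln^3T)$. The rounds given to $\pi_{i^*}$ form an initial segment, of length at most $T$, of a stand-alone run of $\pi_{i^*}$. Gaps are non-negative, so their expected regret is at most $\mathbb E_\theta R_T(\pi_{i^*})$. ∎

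### B.4 Proof of Lemma 3

Let $\theta=rU(r)$, and put $e_i=|\tilde r_i-r|\le1/2$. By the equality case of (2), the gap in phase $i$ is at most
$$\tfrac12H^2e_i^{2\beta}\le\tfrac12e_i.$$
The average reward of the phase equals $r$, minus this gap, plus a Gaussian of variance $2^{-i}$. Clipping does not increase the distance to $r$. Hence
$$(\mathbb E_\theta\, e_{i+1}^2)^{1/2}\le\tfrac12(\mathbb E_\theta\, e_i^2)^{1/2}+2^{-i/2}.$$
Since $5/2+1\le5/\sqrt2$, induction gives $\mathbb E_\theta\, e_i^2\le25\cdot2^{-i}$.

By Jensen's inequality, the expected regret of phase $i$ is at most $\frac{25}2H^2\,2^{i(1-\beta)}$. Phase $i$ begins in round $2^i$, so summing over $2^i\le T$ proves the lemma. ∎
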